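\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist{nolistsep}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp score regularity and Wasserstein stability for diffusion models with anisotropic Gaussian tail targets}
\author{Claude}
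\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein bounds for diffusion models on function spaces rest on a Lipschitz bound for the score in the norm of the data space. Wang and Wang state such a bound, with a dimension-free constant, for targets with a Gaussian tail. We show that it fails for anisotropic noise, and we find the sharp replacement. Let the target be proportional to $e^{h}\N(0,C)$, where $C$ is the noise covariance, $|\sqrt C\nabla h|\le L$ and $\|C\nabla^2h\|\le M$. However small $L>0$ is, a dimension-free Lipschitz bound holds at time $t$ if and only if $\rho_t=(1-e^{-t})M<1$. For $\rho_t>1$, the worst Lipschitz constant is $\rho_t^{(1+o(1))\log\kappa/\log\log\kappa}$, where $\kappa$ is the condition number of $C$.

The sampler nevertheless converges uniformly in the dimension, but not linearly in the score error. For $M>1$, a score error $\varepsilon$ causes a worst-case Wasserstein error $\varepsilon M^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. The lower bounds come from a cascade that carries an error from fine modes to coarse ones. The matching upper bounds come from an off-diagonal decay estimate for the Jacobian of the backward process.
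\end{abstract}

\section{Introduction}

A score-based diffusion model corrupts data with Gaussian noise and generates samples by running the corruption backward, driven by a learned score \cite{song}. When the data are functions, the noise covariance $C$ is taken to be trace class, so its eigenvalues tend to zero. Two inequivalent norms are then present. The Cameron--Martin norm $|C^{-1/2}x|$ makes the noise isotropic, but it is infinite on typical samples. The \emph{ambient} norm $|x|$ of the data space is the one in which samples are compared.

Wasserstein bounds in this setting propagate errors by Gr\"onwall's inequality, and so they need a score that is Lipschitz in the ambient norm. Pidstrigach et al.\ \cite{PMRW} assume this. Wang and Wang \cite{WW} propose a checkable condition, the Gaussian tail assumption, and state that it gives a dimension-free Lipschitz constant for every $C$ (their Corollary~3.2 and Theorem~B.2). Assuming that the network inherits this constant, they obtain a Wasserstein bound that is linear in the score error.

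\textbf{In this work}, we determine how much regularity and stability the Gaussian tail assumption provides. It does not give a dimension-free Lipschitz constant for any infinite trace-class spectrum, and the sampler can respond superlinearly to score errors. The loss is always subpolynomial, and we compute it up to a factor $1+o(1)$ in the exponent. Table~\ref{tab} compares the regularity bounds.

\begin{table}[ht]
\caption{Worst case of $e^t\|\nabla\tilde s(t,\cdot)\|_\infty$ under $|\sqrt C\nabla h|\le L$ and $\|C\nabla^2h\|\le M$. Here $\tilde s$ is the score without its Gaussian part, and $\rho_t=(1-e^{-t})M$.}
\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Noise & Regime & Bound & Result\\
\midrule
$C=I$ & $L=\infty$ & $M/(1-\rho_t)$, blow-up at $\rho_t=1$ & \cite{MWXY} Thm.~3.1, Ex.~3.4\\
$C=I$ & $L<\infty$ & at most $M+L^2$ & \cite{WW} Thm.~3.1\\
any $C$ & $L<\infty$ & at most $M+L^2\sqrt\kappa$ & heat kernel, Section~\ref{sec:ideas}\\
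any $C$ & $0<L<\infty$, $\rho_t<1$ & exactly $M/(1-\rho_t)$ & This work: Thm.~\ref{thm:lip}\\
any $C$ & $0<L<\infty$, $\rho_t>1$ & $\rho_t^{(1+o(1))\log\kappa/\log\log\kappa}$, sharp & This work: Thm.~\ref{thm:lip}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work}~

\underline{Lipschitz bounds of the score.}
For isotropic noise, Mooney, Wang, Xin and Yu \cite{MWXY} prove that a Hessian bound on $h$ propagates while $\rho_t<1$, and that it can be lost at $\rho_t=1$. A bound on $\nabla h$ prevents this loss \cite{BP,WW}. We show that for anisotropic noise the gradient bound does not postpone the critical time at all. The anisotropic estimate of \cite{WW} is also stated for the F\"ollmer flow in \cite[Theorem~3.8]{MW}. The isotropic results of both papers are unaffected by our examples.

\underline{Stability under score errors.}
Wasserstein bounds for isotropic noise are proved under various conditions in \cite{GNZ,Koike,Ste}. Among negative results, Zhou \cite{Zhou} shows that a learned score which misbehaves on rare sets can destroy Wasserstein convergence, and \cite{GMRR} studies how score errors accumulate in total variation. Our mechanism is different. The error is constant in space, and it is amplified by the true score. We know of no earlier matching upper and lower bounds for this amplification under anisotropic noise.

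\underline{Techniques.}
A symmetric tridiagonal matrix can be diagonally similar to a matrix close to a Jordan block, which has a large resolvent. This is a standard example in the theory of pseudospectra \cite{TE}, and our cascade is a nonlinear version of it. For the upper bounds we use F\"ollmer's process \cite{Fol,Leh}, its Jacobian as in \cite{MS}, and the Riccati identity of stochastic localization \cite{Eld}. Conjugation by an exponential weight goes back to Combes and Thomas \cite{CT}. It yields decay of correlations for convex or weakly coupled spin systems \cite{HS,Menz}, whereas our targets may be strongly non-convex. The discretization error is handled by the martingale property of the score, as in \cite{CDG,WW}.

\medskip
\textbf{Our main contributions:}
\begin{itemize}
\item We find the exact threshold for a dimension-free Lipschitz bound and the growth rate beyond it (Theorem~\ref{thm:lip}). We also give a smooth counterexample on Hilbert space (Theorem~\ref{thm:hilbert}).
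\item We prove that the score always has a dimension-free modulus of continuity, and we identify it (Theorem~\ref{thm:mod}).
\item We prove matching upper and lower Wasserstein bounds for the discrete sampler (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We also prove a bound in terms of the training loss, under a condition on the network that the true score satisfies (Theorem~\ref{thm:train}).
\end{itemize}

\section{Preliminaries}

\subsection{Background and Setting}

After a rotation and a scaling, let $C=\diag(c_1,\dots,c_d)$ with $1=c_1\ge\dots\ge c_d>0$. Put $D=\sqrt C$ and $\kappa=1/c_d$. The forward process is
\[
dX_t=-\tfrac12X_t\,dt+D\,dB_t,\qquad X_0\sim p_0 .
\]
Its density is $p_t$, the score is $s(t,x)=C\nabla\log p_t(x)$, and the modified score is $\tilde s(t,x)=s(t,x)+x$. Fix $L,M\in(0,\infty)$.

\begin{assumption}[Gaussian tail]\label{ass:tail}
We have $p_0(x)\propto\exp(-\frac12|D^{-1}x|^2+h(x))$, where $h\in C^2(\R^d)$, $|D\nabla h|_\infty\le L$ and $\|C\nabla^2h\|_\infty\le M$.
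\end{assumption}

This is Assumption~2 of \cite{WW} with tail covariance $A=C$. Section~\ref{sec:A} discusses other choices of $A$.

\paragraph{Time discretization}
We use the scheme of \cite{WW}. Let $0=t_0<\dots<t_N=T$, $\tau_k=t_{k+1}-t_k$, $\tau=\max_k\tau_k\le1$ and $\alpha_k=e^{-\tau_k}$. Given a learned score $s_\theta$, start from $Y_0\sim\N(0,C)$ and set
\begin{equation}\label{eq:scheme}
Y_{k+1}=\alpha_k^{-1/2}\big(Y_k+(1-\alpha_k)s_\theta(T-t_k,Y_k)\big)+\sqrt{1-\alpha_k}\,D\xi_k ,
\end{equation}
with independent standard Gaussians $\xi_k$. We write $\hat p$ for the law of $Y_N$, $\tilde s_\theta(t,x)=s_\theta(t,x)+x$, and $\mathcal E_k=(s_\theta-s)(T-t_k,\cdot)$.

\paragraph{General Notations}
The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and a subscript $\infty$ denotes a supremum over space. The distance $\W_2$ refers to $|\cdot|$. Constants $K$ may change from line to line. They never depend on $d$, $C$, $h$, $\varepsilon$ or the schedule.

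A \emph{spectrum} is a positive nonincreasing sequence with $c_1=1$ and $c_i\to0$, and $C_d=\diag(c_1,\dots,c_d)$ is its truncation. It is \emph{regular} if $\inf_ic_{i+1}/c_i>0$, as is the case for polynomial or exponential decay. For $\rho\ge1$ we put
\[
\rho_t=(1-e^{-t})M,\qquad \ell(x)=\frac{x}{\log(e+x)},\qquad
\omega_\rho(\varepsilon)=\varepsilon\,\rho^{2\ell(\log_+(1/\varepsilon))},\qquad\omega_\rho(0)=0 .
\]

\subsection{Foundational Ideas: the Heat Kernel in Two Norms}\label{sec:ideas}

In terms of $g(z)=h(Dz)$, Assumption~\ref{ass:tail} reads
\begin{equation}\label{eq:g}
|\nabla g|_\infty\le L,\qquad \|D\nabla^2g\,D^{-1}\|_\infty\le M .
\end{equation}
The norm of a symmetric matrix is its spectral radius, so also $\|\nabla^2g\|_\infty\le M$. For $0<a\le1$ and a standard Gaussian $\xi$, define
\[
u_a(y)=\log\E\, e^{g(y+\sqrt a\,\xi)},\qquad
\nu_{a,y}(dz)\propto\exp\Big(g(z)-\frac{|z-y|^2}{2a}\Big)dz ,
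\]
and let $u_0=g$. Differentiating, with $\nu=\nu_{a,y}$,
\begin{equation}\label{eq:cov}
\nabla u_a=\E_\nu\nabla g=\frac{\E_\nu z-y}{a},\qquad
\nabla^2u_a=\E_\nu\nabla^2g+\Cov_\nu(\nabla g)=\frac{\Cov_\nu(z)}{a^2}-\frac Ia .
\end{equation}
This gives the heat kernel estimate of \cite[Theorem~3.1]{WW}:
\begin{equation}\label{eq:iso}
|\nabla u_a|_\infty\le L,\qquad\|\nabla^2u_a\|_\infty\le K_0:=M+L^2 .
\end{equation}
With $a=1-e^{-t}$ and $y=e^{-t/2}D^{-1}x$, Mehler's formula shows that $p_t$ has density proportional to $e^{u_a(y)}$ with respect to $\N(0,C)$. Hence
\begin{equation}\label{eq:score}
\tilde s(t,x)=e^{-t/2}D\nabla u_a(y),\qquad
\nabla\tilde s(t,x)=e^{-t}\,\Gamma_a(y),\qquad \Gamma_a:=D\,\nabla^2u_a\,D^{-1}.
\end{equation}

The proof of \cite[Corollary~3.2]{WW} identifies $\Gamma_a$ with $\nabla^2u_a$, which requires $D$ to commute with the Hessian. In general \eqref{eq:cov} gives only $\|\Gamma_a\|\le M+L^2\sqrt\kappa$.

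The following picture motivates our results. Couple $m$ modes in a chain, with strength $Mq$ between neighbours, and let each mode have $q$ times the standard deviation of the previous one. For small $q$ the matrix $\nabla^2g$ is small, but $D\nabla^2gD^{-1}$ is close to $M$ times a shift. The corner entry of $\Gamma_a$ is then of order $(aM)^m$. The gradient bound only requires $q\lesssim m^{-1/2}$, so the chain fits into the spectrum when $\kappa\approx m^m$. Most of our work goes into showing that no target does worse.

\section{Results}

Section~\ref{sec:lip} treats the Lipschitz constant, Section~\ref{sec:mod} the regularity that survives, Section~\ref{sec:conv} the sampler, and Section~\ref{sec:A} other tail covariances. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Lipschitz Bound of the Score: Threshold and Growth}\label{sec:lip}

Let $\Lambda_t(C)$ be the supremum of $e^t\|\nabla\tilde s(t,\cdot)\|_\infty$ over all targets satisfying Assumption~\ref{ass:tail}. The bound stated in \cite{WW} is $\Lambda_t(C)\le M+L^2$.

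\begin{theorem}\label{thm:lip}
Fix $L,M,t>0$.
\begin{enumerate}[(i)]
\item If $\rho_t<1$, then $\Lambda_t(C)\le M/(1-\rho_t)$ for all $C$. For every spectrum, $\Lambda_t(C_d)\to M/(1-\rho_t)$ as $d\to\infty$.
\item If $\rho_t\ge1$, then $\Lambda_t(C_d)\to\infty$ for every spectrum.
\item If $\rho_t>1$, then uniformly in $d$ and $C$,
\[
\Lambda_t(C)\le\rho_t^{(1+o(1))\log\kappa/\log\log\kappa}\qquad(\kappa\to\infty).
\]
Equality holds along the truncations $C_d$ of every regular spectrum.
\end{enumerate}
\end{theorem}

For the proof see Appendices~\ref{app:cascade} and~\ref{app:reg}. If $c_i=i^{-2}$ and $\rho_t>1$, the constant is $\rho_t^{(2+o(1))\log d/\log\log d}$, which exceeds every power of $\log d$. The examples have $|\nabla g|_\infty\to0$ and $\|\nabla^2g\|_\infty\to0$. So they are strongly log-concave, and they are arbitrarily small perturbations of the base Gaussian in the Cameron--Martin geometry.

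The convergence theorem of \cite{WW} requires a network that is both accurate and Lipschitz (their Assumptions~3 and~4, or the relaxation in their Remark~3.6). These requirements can be incompatible.

\begin{corollary}\label{cor:net}
Let $M>1$ and $B>0$, and fix a spectrum. For all large $d$ there are a target satisfying Assumption~\ref{ass:tail} with $C=C_d$, and numbers $\varepsilon_0,T_0>0$, such that for every schedule with $T\ge T_0$ and every $s_\theta$,
\[
\sum_k\tau_k\Lip\tilde s_\theta(T-t_k,\cdot)\le B\quad\Longrightarrow\quad\sum_k\tau_k\,\E|\mathcal E_k(X_{T-t_k})|^2\ge\varepsilon_0^2 .
\]
\end{corollary}

For the proof see Appendix~\ref{app:cascade}.

\subsection{Dimension-free Regularity}\label{sec:mod}

For $0\le\mu\le1$ let $|x|_{(\mu)}=|D^{\mu-1}x|$. This is the Cameron--Martin norm at $\mu=0$ and the ambient norm at $\mu=1$. The Lipschitz bound fails only at the ambient endpoint.

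\begin{theorem}\label{thm:mod}
Suppose Assumption~\ref{ass:tail} holds.
\begin{enumerate}[(i)]
\item If $\rho>\max\{1,\rho_t\}$, there is $K=K(L,M,t,\rho)$ such that
\[
|\tilde s(t,x)-\tilde s(t,x')|\le K\,\omega_\rho(|x-x'|)\qquad\text{for all }x,x'.
\]
If $1\le\rho<\rho_t$, no such constant exists.
\item For each $\mu\in(0,1)$ there is $B=B(L,M,\mu)$ such that for all $t,x,x'$,
\begin{equation}\label{eq:holder}
|\tilde s(t,x)-\tilde s(t,x')|_{(\mu)}\le Be^{-t/2}\min\Big\{e^{-t/2}|x-x'|_{(\mu)},\ \big(e^{-t/2}|x-x'|\big)^\mu\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

For the proof see Appendices~\ref{app:cascade} and~\ref{app:reg}.

\subsection{Main Convergence Theorems}\label{sec:conv}

We first measure the score error along the sampler, as in \cite{GNZ}. This covers uniformly accurate scores and needs no regularity of $s_\theta$.

\begin{assumption}\label{ass:err}
$\sum_k\tau_k\,\E|\mathcal E_k(Y_k)|^2\le\varepsilon^2$.
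\end{assumption}

\begin{theorem}\label{thm:upper}
Let $\rho>\max\{1,M\}$. Under Assumptions~\ref{ass:tail} and~\ref{ass:err},
\[
\W_2(p_0,\hat p)\le K\big(\omega_\rho(\varepsilon)+\tau+e^{-T}\big),\qquad K=K(L,M,\rho).
\]
If $M<1$, then $\omega_\rho(\varepsilon)$ can be replaced by $\varepsilon$.
\end{theorem}

This does not follow from Theorem~\ref{thm:mod}(i) by a Gr\"onwall argument, because $\omega_\rho$ fails Osgood's condition: $\int_0^1d\varepsilon/\omega_\rho(\varepsilon)<\infty$ for $\rho>1$.

\begin{theorem}\label{thm:lower}
Let $1<\rho<M$ and fix a regular spectrum. For all small $\varepsilon$ and all $d\ge d_0(\varepsilon)$, there are a target satisfying Assumption~\ref{ass:tail} with $C=C_d$ and a unit vector $v$ with the following property. For every schedule, the score
\[
s_\theta(t,x)=s(t,x)+\varepsilon e^{-t/2}v
\]
satisfies $\sum_k\tau_k|\mathcal E_k|_\infty^2\le\varepsilon^2$, and
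\[
\W_2(p_0,\hat p)\ge\omega_\rho(\varepsilon)-K(\tau+e^{-T}),\qquad K=K(L,M).
\]
\end{theorem}

Thus for $M>1$, once $\tau$ and $e^{-T}$ are at most $\varepsilon$, the worst error over all dimensions and targets is
\[
\varepsilon\,M^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)} .
\]
The lower bound is already visible in the mean of the first coordinate.

When the error is measured under the forward process, we use \eqref{eq:holder} in place of the Lipschitz assumption on the network.

\begin{theorem}\label{thm:train}
Let $\mu\in(0,1)$ and suppose Assumption~\ref{ass:tail} holds. Assume that $\tilde s_\theta$ satisfies \eqref{eq:holder} at the times $T-t_k$ with some constant $B$, and that $\sum_k\tau_k\E|\mathcal E_k(X_{T-t_k})|^2\le\varepsilon^2\le1$. Then
\[
\W_2(p_0,\hat p)\le K\big(\varepsilon^\mu+\tau+e^{-T}\big),\qquad K=K(L,M,B).
\]
\end{theorem}

For the proofs of these three theorems see Appendix~\ref{app:w2}. The score in Theorem~\ref{thm:lower} satisfies the hypotheses of Theorem~\ref{thm:train} for every $\mu<1$, so $\varepsilon^\mu$ cannot be replaced by $\varepsilon$.

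\begin{remark}
At the critical values $\rho_t=1$ and $M=1$, our upper bounds hold with every base $\rho>1$. We do not determine the finer growth there.
\end{remark}

\subsection{Other Tail Covariances}\label{sec:A}

The assumption of \cite{WW} allows $p_0\propto e^h\N(0,A)$ with $A$ diagonal and $\|AC^{-1}\|,\|CA^{-1}\|$ bounded. Our lower bounds apply to this larger class, since it contains $A=C$. For upper bounds, put $F_t=A(e^{-t}A+(1-e^{-t})C)^{-1}$ and $D_t=((1-e^{-t})F_tC)^{1/2}$. Gaussian conditioning shows that the non-Gaussian part of the score is
\[
\frac{e^{-t/2}}{1-e^{-t}}\,D_t\nabla u_1\big(e^{-t/2}D_t^{-1}F_tx\big),
\]
where $u_1$ is built from $g(z)=h(D_tz)$. So the proof of the upper bound in Theorem~\ref{thm:mod}(i) applies with $\rho_t\|F_t\|$ in place of $\rho_t$, and with $K$ depending also on the two bounds on $A$. The requirement that $A$ commute with $C$ cannot be dropped, even when $h=0$.

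\begin{proposition}\label{prop:A}
Fix a spectrum. Among the targets $\N(0,A)$ on $\R^d$, $d\ge1$, with $\|AC_d^{-1}\|\le e^5$ and $\|C_dA^{-1}\|\le e^5$, the linear maps $s(\log2,\cdot)$ have unbounded norm. In particular they have no common modulus of continuity.
\end{proposition}

For the proof see Appendix~\ref{app:A}.

\newpage
\appendix
\section*{Appendix}
Section~\ref{app:proofs} proves the results of the main text. Section~\ref{app:hilbert} gives the counterexample in infinite dimension.

\section{Proofs of Theorems}\label{app:proofs}

\subsection{The cascade, and the lower bounds on regularity}\label{app:cascade}

For a large integer $m$, put
\[
R=\log^2m,\qquad q=m^{-1/2}\log^{-3}m,\qquad\varphi(z)=R\tanh(z/R).
\]
Take indices $i_1<\dots<i_m\le d$ with $q_k:=(c_{i_{k+1}}/c_{i_k})^{1/2}\le q$. The \emph{cascade of length $m$} on these indices is
\[
g(z)=\sum_{k=1}^{m-1}\beta_k\,\varphi(z_{i_k})\varphi(z_{i_{k+1}}),\qquad\beta_k=(1-4q)Mq_k .
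\]

\begin{lemma}\label{lem:cascade}
There are $m_0$ and $\delta_m\to0$, depending only on $L$ and $M$, such that for $m\ge m_0$ and $a\in(0,1]$:
\begin{enumerate}[(a)]
\item $|\nabla g|_\infty<L$ and $\|D\nabla^2gD^{-1}\|_\infty<M$;
\item for all $y$, the off-diagonal entries of $\Gamma_a(y)$ are nonnegative and the diagonal entries are at least $-\delta_m$;
\item if $\max_k|y_{i_k}|\le\log m$, then $\Gamma_a(y)_{i_ki_l}\ge a^{-1}\big((1-\delta_m)aM\big)^{l-k}$ for all $k<l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\varphi|\le R$, $0<\varphi'\le1$ and $|\varphi''|\le1/R$. So $|\nabla g|\le2MqR\sqrt m=2M/\log m$ and $\|\nabla^2g\|\le4Mq$. On the chosen coordinates $D\nabla^2gD^{-1}$ is tridiagonal. Its entries are bounded by $(1-4q)M$ above the diagonal, by $2Mq$ on it, and by $Mq^2$ below it. Its norm is therefore at most $(1-q)M$, which proves (a). The diagonal bound in (b) follows from \eqref{eq:cov} and $\partial_i^2g\ge-2Mq$.

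Write $z_k,y_k$ for $z_{i_k},y_{i_k}$. Under $\nu_{a,y}$, the sequence $z_1,\dots,z_m$ is a Markov chain, and the other coordinates are independent Gaussians. The law of $z_j$ given $z_{j+1}=z$ is
\[
\pi_j^z(dx)\propto w_j(x)\,e^{\beta_j\varphi(z)\varphi(x)}\,\N(y_j,a)(dx).
\]
Here $w_1=1$, and for $j>1$ the function $w_j$ is a positive mixture of the functions $e^{\beta_{j-1}\varphi(x')\varphi(\cdot)}$. With $\beta_m=0$, the same formula gives the law of $z_m$. The log-density of $\pi_j^z$ with respect to $\N(y_j,a)$ oscillates by at most $4MqR^2$. Hence $\pi_j^z\ge e^{-4MqR^2}\N(y_j,a)$, and by averaging the same holds for the law of $z_j$. Under all these measures, the variance of $\varphi$ is at least
\[
V:=e^{-4MqR^2}\min_j\Var\varphi(y_j+\sqrt a\,\xi)>0 .
\]

If $F'\ge\lambda\varphi'$ and $G'\ge\varphi'$ with $\lambda\ge0$, then $\Cov(F,G)\ge\lambda\Var\varphi$. This follows by writing the covariance with two independent copies. Fix $k$ and let $F_j(z)=\E[z_k\mid z_j=z]$ for $j\ge k$. Then $F_k'=1\ge\varphi'$, and the Markov property gives
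\[
F_{j+1}(z)=\int F_j\,d\pi_j^z,\qquad F_{j+1}'(z)=\beta_j\varphi'(z)\Cov_{\pi_j^z}(F_j,\varphi).
\]
By induction $F_l'\ge V^{l-k}\beta_k\cdots\beta_{l-1}\,\varphi'$. So $\Cov(z_k,z_l)=\Cov(F_l(z_l),z_l)\ge V^{l-k+1}\beta_k\cdots\beta_{l-1}$. By \eqref{eq:cov},
\[
\Gamma_a(y)_{i_ki_l}=\frac{\Cov(z_k,z_l)}{a^2\,q_k\cdots q_{l-1}}\ge a^{-2}V^{l-k+1}\big((1-4q)M\big)^{l-k}.
\]
Positivity of the covariances proves (b). Finally, $\Var\varphi(y_j+\sqrt a\xi)\ge\Cov(\varphi(y_j+\sqrt a\xi),\xi)^2=a(\E\varphi'(y_j+\sqrt a\xi))^2$, and $\varphi'(z)\ge1-z^2/R^2$. Under the hypothesis of (c) this gives $V\ge(1-o(1))a$, uniformly in $a$. Since $l-k+1\le2(l-k)$, (c) follows.
\end{proof}

Every spectrum contains cascades of every length. In a regular spectrum, take $i_1=1$ and let $i_{k+1}$ be the first index with $q_k\le q$. Then $q_k/q$ is bounded below, so $\log(1/c_{i_m})=(1+o(1))m\log m$. Consequently, for fixed $\zeta\in(0,1)$ and all large $x$,
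\begin{equation}\label{eq:fit}
m=\Big\lfloor\frac{\zeta\log x}{\log\log x}\Big\rfloor\quad\text{implies}\quad c_{i_m}>1/x .
\end{equation}

\paragraph{Lower bounds in Theorem~\ref{thm:lip}}
Let $a=1-e^{-t}$. Testing $\Gamma_a(0)$ on the normalized indicator vector of $\{i_1,\dots,i_m\}$ gives, for $d\ge i_m$,
\[
\Lambda_t(C_d)\ge\frac1a\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)\big((1-\delta_m)\rho_t\big)^j-\delta_m .
\]
As $m\to\infty$, this tends to $M/(1-\rho_t)$ if $\rho_t<1$ and to infinity otherwise. For (iii), use \eqref{eq:fit} with $x=\kappa$. Then $i_m\le d$, and Lemma~\ref{lem:cascade}(c) gives $\Lambda_t(C_d)\ge((1-\delta_m)\rho_t)^{m-1}$. Let $\zeta\uparrow1$.\qed

\paragraph{Lower bound in Theorem~\ref{thm:mod}(i)}
Use \eqref{eq:fit} with $x=\varepsilon^{-2}$, so that $\varepsilon\le\sqrt{c_{i_m}}$ and $m=(2\zeta+o(1))\ell(\log\frac1\varepsilon)$. Lemma~\ref{lem:cascade}(c) applies along the segment from $0$ to $\varepsilon\mathbf e_{i_m}$, where $\mathbf e_i$ is the $i$th basis vector. Thus
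\[
|\tilde s(t,\varepsilon\mathbf e_{i_m})-\tilde s(t,0)|\ge e^{-t}\varepsilon\big((1-\delta_m)\rho_t\big)^{m-1}.
\]
If $\rho_t^\zeta>\rho$, the ratio of the right side to $\omega_\rho(\varepsilon)$ tends to infinity.\qed

\paragraph{Proof of Corollary~\ref{cor:net}}
Choose $\bar t$ with $\rho_{\bar t}>1$ and put $T_0=\bar t+4$. For a long enough cascade, $\partial_{i_m}\tilde s_{i_1}(t,x)\ge2B$ for all $t\in[\bar t,T_0]$ and all $x$ in the box $\prod_i[-\sqrt{c_i},\sqrt{c_i}]$. The steps with $T-t_k\in[\bar t,T_0]$ have total length at least $3$. The steps with $\Lip\tilde s_\theta>B$ have total length at most $1$. So on steps of total length at least $2$, the $i_1$th component of $-\mathcal E_k$ increases in $x_{i_m}$ with slope at least $B$ throughout the box. Its square has integral over the box bounded below independently of $s_\theta$. The densities $p_t$ are also bounded below there, and the claim follows.\qed

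\subsection{The F\"ollmer process and a spectral gap}

From now on $g$ is any $C^2$ function satisfying \eqref{eq:g}. Fix $a\in(0,1]$ and $y\in\R^d$. Let $W$ be a standard Brownian motion with filtration $(\mathcal F_r)$, write $\E_r=\E[\,\cdot\mid\mathcal F_r]$, and solve
\begin{equation}\label{eq:follmer}
dZ_r=\nabla u_{a-r}(Z_r)\,dr+dW_r,\qquad Z_0=y,\qquad0\le r\le a .
\end{equation}
This is the Doob transform of Brownian motion by $e^{g}$. In particular, the law of $Z_a$ given $\mathcal F_r$ is $\nu_{a-r,Z_r}$ \cite{Fol,Leh}. Put
\[
H=\nabla^2g(Z_a),\qquad J=\partial Z_a/\partial y .
\]
By \eqref{eq:iso}, $\|J\|\le e^{K_0}$.

Let $\mathcal V$ be the Hilbert space of progressively measurable $\R^d$-valued processes with $\|v\|^2=\E\int_0^a|v_r|^2dr<\infty$. Define $\I:\mathcal V\to L^2$ by $\I v=\int_0^av_r\,dr$. Then $\|\I\|\le\sqrt a$ and $(\I^*F)_r=\E_rF$. Both operators commute with deterministic matrices. For a bounded random matrix $X$, put $\B[X]=\I^*X\I$, so that $\|\B[X]\|\le a\|X\|_{L^\infty}$.

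By \eqref{eq:cov}, $\nabla u_{a-r}(Z_r)=\E_r\nabla g(Z_a)$. Hence $Z_a=y+W_a+\I\I^*\nabla g(Z_a)$ and $\nabla u_a(y)=\E\nabla g(Z_a)$. Differentiating in $y$ by bounded convergence,
\begin{equation}\label{eq:J}
Jv_0=v_0+\I\I^*(HJv_0)\quad(v_0\in\R^d),\qquad\nabla^2u_a(y)=\E[HJ].
\end{equation}
Since $H$ is symmetric, both $DHD^{-1}$ and $D^{-1}HD$ have norm at most $M$. So if $aM<1$, \eqref{eq:J} gives
\begin{equation}\label{eq:neumann}
\|D^{\pm1}Jv_0\|_{L^2}\le\frac{|D^{\pm1}v_0|}{1-aM},\qquad\|\Gamma_a(y)\|\le\frac{M}{1-aM}.
\end{equation}
For larger $aM$ we need the following estimate.

\begin{lemma}\label{lem:gap}
$I-\B[H]\ge e^{-2K_0}I$ as self-adjoint operators on $\mathcal V$.
\end{lemma}

\begin{proof}
Let $H_r=\nabla^2u_{a-r}(Z_r)$. Differentiate $\partial_au=\frac12\Delta u+\frac12|\nabla u|^2$ twice and apply It\^o's formula. This shows that $H_r+\int_0^rH_{r'}^2dr'$ is a local martingale on $[0,a)$. It is bounded and continuous on $[0,a]$, so it is a martingale. For bounded $v$ and $V_r=\int_0^rv_{r'}dr'$, the product rule gives
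\[
\E[V_a\cdot HV_a]=\E\int_0^a\big(2v_r\cdot H_rV_r-|H_rV_r|^2\big)dr .
\]
Therefore $\langle v,(I-\B[H])v\rangle=\|f\|^2$, where $f_r=v_r-H_rV_r$. Gr\"onwall's inequality gives $|v_r|\le|f_r|+K_0\int_0^re^{K_0(r-r')}|f_{r'}|dr'$. By Young's convolution inequality, $\|v\|\le e^{K_0}\|f\|$. Bounded processes are dense in $\mathcal V$.
\end{proof}

\subsection{Off-diagonal decay of the Jacobian}

Write $D=\diag(e^{-\vartheta_i})$. For $l\in\mathbb Z$, let $P_l$ project onto the coordinates with $l\le\vartheta_i<l+1$. We call this set of coordinates \emph{block} $l$. Blocks may be empty or arbitrarily large.

Call a symmetric matrix $X$ \emph{admissible} if $\|DXD^{-1}\|\le M$. If $P$ and $P'$ project onto coordinates with $\vartheta_i\le x$ and $\vartheta_i\ge x'$ respectively, then
\begin{equation}\label{eq:local}
\|PXP'\|\le\|PD^{-1}\|\,M\,\|DP'\|\le Me^{x-x'}.\qquad\text{In particular }\ \|P_lXP_{l'}\|\le Me^{1-|l-l'|}.
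\end{equation}
We use two standard facts. The first is the Schur test: if $\|P_lXP_{l'}\|\le F(l-l')$ for all $l,l'$, then $\|X\|\le\sum_nF(n)$. The second is Gaussian concentration \cite{Led}: a $\Lambda$-Lipschitz function $F$ of a standard Gaussian satisfies $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\Lambda^2/2}$, and hence $\PP(|F-\E F|>x)\le2e^{-x^2/(2\Lambda^2)}$.

\begin{proposition}\label{prop:key}
Let $a_*\in(0,1]$ and $\rho>\max\{1,a_*M\}$. Put $\psi_\rho(n)=e^{-|n|}\rho^{2\ell(|n|)}$. There is $K=K(L,M,a_*,\rho)$ such that for all $a\le a_*$, $y,v_0\in\R^d$ and $j,k\ge0$,
\[
\|P_jJP_kv_0\|_{L^2}\le K\psi_\rho(j-k)\,|v_0| .
\]
\end{proposition}

\begin{proof}
If $aM\le\frac12$, use \eqref{eq:neumann}. If $n=|j-k|$ is bounded, use $\|J\|\le e^{K_0}$. So assume that $a>1/(2M)$ and that $n$ is large. We take $j<k$ and bound both $P_jJP_k$ and $P_kJP_j$.

Choose $\rho_1\in(\max\{1,a_*M\},\rho)$, then $\gamma\in(0,\frac12)$ with $\log\rho_1<2\gamma\log\rho$, then $\zeta>0$ with $\gamma+2\zeta<\frac12$. Set
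\[
\eta=n^{-\gamma-2\zeta},\qquad\sigma=n^{-2\zeta},\qquad b=\lceil3\log n\rceil,\qquad\alpha=\frac{\log\rho_1}{\gamma\log n}.
\]
For large $n$ we have $\sigma<a$ and $\alpha<1$. All asymptotic notation refers to $n\to\infty$ and depends only on $L,M,a_*,\rho$.

\medskip\noindent
\emph{Step 1: the gradient is small on all but a few fixed blocks.}
Let $U=y+\sqrt a\,\xi$ and $f_l=|P_l\nabla g(U)|$. Let $\bar f_l$ be the conditional expectation of $f_l$ given the blocks $P_{l'}U$ with $|l'-l|\le b$. By \eqref{eq:local}, $f_l$ is $2Me^{-b}$-Lipschitz in the remaining blocks. Since $\eta^2e^{2b}\ge n^5$, concentration gives
\[
\PP(|f_l-\bar f_l|>\eta/4)\le2\exp\big(-\eta^2e^{2b}/(128M^2)\big)\le e^{-n^4}.
\]
Let $S$ be the set of $l\in\{j,\dots,k\}$ with $\PP(\bar f_l>\eta/2)>e^{-n^2}$. Let $S'$ be its intersection with a residue class modulo $2b+1$. The variables $\bar f_l$, $l\in S'$, are independent. They all exceed $\eta/2$ with probability at least $e^{-(n+1)n^2}$, which is larger than $(n+1)e^{-n^4}$. So with positive probability $f_l>\eta/4$ for all $l\in S'$. As $\sum_lf_l^2\le L^2$ everywhere, $|S'|\le16L^2/\eta^2$. Summing over residue classes,
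\begin{equation}\label{eq:S}
|S|=O(n^{2\gamma+4\zeta}\log n).
\end{equation}

Call $l$ \emph{quiet} if $l\in\{j,\dots,k\}\setminus S$, and call every other integer \emph{active}. For quiet $l$ we have $\PP(f_l>\eta)\le2e^{-n^2}$. The density of $Z_a$ with respect to $U$ is $e^{g}/\E e^{g(U)}$. By concentration and Jensen's inequality, its $L^2$ norm is at most $e^{L^2}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:quiet}
\PP(|P_l\nabla g(Z_a)|>\eta)\le Ke^{-n^2/2}\qquad\text{for quiet }l .
\end{equation}

\medskip\noindent
\emph{Step 2: after averaging, the Hessian is small on quiet blocks.}
The matrix $\bar H=\E_{a-\sigma}H$ is admissible. Given $\mathcal F_{a-\sigma}$, the density of $Z_a$ is proportional to $e^{-\Psi}$, where $\Psi(z)=|z-Z_{a-\sigma}|^2/(2\sigma)-g(z)$. Under this law, integration by parts in unit directions $v,v'$ gives
\[
\E[\partial_{v'}\partial_vg]=\E[\partial_vg\,\partial_{v'}\Psi],\qquad\E(\partial_{v'}\Psi)^2=\E\,\partial_{v'}^2\Psi\le\sigma^{-1}+M .
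\]
Hence $\|P_l\bar H\|^2\le(\sigma^{-1}+M)\,\E_{a-\sigma}|P_l\nabla g(Z_a)|^2$.

Let $G\in\mathcal F_{a-\sigma}$ be the event that $\PP(|P_l\nabla g(Z_a)|>\eta\mid\mathcal F_{a-\sigma})\le\eta^2$ for all quiet $l$. On $G$, the last conditional expectation is at most $(1+L^2)\eta^2$. Using \eqref{eq:quiet} and Markov's inequality, we get
\begin{equation}\label{eq:G}
\PP(G^c)\le e^{-2n},\qquad\|P_l\bar H\|\le Kn^{-\gamma-\zeta}\quad\text{on $G$, for quiet }l .
\end{equation}
The averaging changes $\B$ only slightly. Indeed,
\begin{equation}\label{eq:avg}
\E_{a-\sigma}X=0\quad\text{implies}\quad\|\B[X]\|\le2\sqrt\sigma\,\|X\|_{L^\infty}.
\end{equation}
To see this, let $V,V'$ be the time integrals of $v,v'\in\mathcal V$. Then $\langle v',\B[X]v\rangle=\E[V_a'\cdot XV_a-V'_{a-\sigma}\cdot XV_{a-\sigma}]$. Now use $\|V_r\|_{L^2}\le\|v\|$ and $\|V_a-V_{a-\sigma}\|_{L^2}\le\sqrt\sigma\|v\|$, and the same for $V'$.

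\medskip\noindent
\emph{Step 3: a weight that is constant near active blocks.}
Let $\Omega\subset\R$ be the set of points at distance more than $b$ from $[l,l+1]$ for every active $l$. Let $\phi(x)$ be $1-\alpha$ times the length of $\Omega\cap(-\infty,x]$. Then $\phi=0$ on $[j,j+1]$, and $\phi$ equals its maximum $\phi_*\le n$ on $[k,k+1]$. By \eqref{eq:S},
\[
\phi_*\ge(1-\alpha)\big(n-(2b+1)(|S|+1)\big)=n-\alpha n-o(n/\log n).
\]
By the choice of $\gamma$, for large $n$,
\begin{equation}\label{eq:phi}
e^{-\phi_*}\le\psi_\rho(n).
\end{equation}

Put $\Phi=\diag(\phi(\vartheta_i))$ and $X^\phi=e^{-\Phi}Xe^{\Phi}$. Let $Q$ project onto the quiet blocks, and let $Q'=I-Q$. Let $X$ be admissible. Since $\phi$ is $(1-\alpha)$-Lipschitz, \eqref{eq:local} gives $\|P_lX^\phi P_{l'}\|\le Me^{2-\alpha|l-l'|}$. By the Schur test,
\begin{equation}\label{eq:a}
\|X^\phi\|=O(\log n).
\end{equation}
Suppose that $l$ or $l'$ is active. If $|l-l'|\le b$, then $P_l(X^\phi-X)P_{l'}=0$. Otherwise $\phi$ varies by at most $\min\{|l-l'|-b,n\}$ between the two blocks, and so $\|P_l(X^\phi-X)P_{l'}\|\le2eM\min\{e^{-b},e^{n-|l-l'|}\}$. By the Schur test,
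\begin{equation}\label{eq:b}
\|Q'(X^\phi-X)\|+\|(X^\phi-X)Q'\|=O(ne^{-b})=o(1).
\end{equation}

Now take $X=\bar H$ and work on $G$. By \eqref{eq:local} and \eqref{eq:G}, for quiet $l$,
\begin{equation}\label{eq:F}
\|P_lXP_{l'}\|\le F(l-l'):=K\min\{n^{-\gamma-\zeta},e^{-|l-l'|}\},\qquad\sum_{i\in\mathbb Z}F(i)=O(n^{-\gamma-\zeta}\log n).
\end{equation}
In particular $\|QX\|=\|XQ\|=o(1)$. It remains to understand $QX^\phi Q$.

Put $\chi_i=\vartheta_i-\phi(\vartheta_i)$ and $X^D=DXD^{-1}$, so that $X^\phi_{ii'}=e^{-(\chi_{i'}-\chi_i)}X^D_{ii'}$. Define the real matrix
\[
X^\sharp_{ii'}=\rho_1^{-1}\,e^{-|\chi_{i'}-\chi_i-\log\rho_1|}\,X^D_{ii'} .
\]
The function $e^{-|x|}$ is the characteristic function of the Cauchy law. So $\rho_1X^\sharp$ is an average of conjugates of $X^D$ by diagonal unitary matrices, each multiplied by a scalar of modulus one. Therefore
\[
\|X^\sharp\|\le M/\rho_1,\qquad\|P_lX^\sharp P_{l'}\|\le\|P_lX^DP_{l'}\| .
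\]
The function $x-\phi(x)$ has slope at least $\alpha$. If $l'-l\ge\gamma\log n+1$, then $\chi_{i'}-\chi_i\ge\log\rho_1$ for $i$ in block $l$ and $i'$ in block $l'$, and so $P_l(X^\phi-X^\sharp)P_{l'}=0$. If $l'-l<\gamma\log n+1$, then both $P_lX^\phi P_{l'}$ and $P_lX^DP_{l'}$ have norm at most $e^2n^\gamma\|P_lXP_{l'}\|$. By \eqref{eq:F} and the Schur test, $\|Q(X^\phi-X^\sharp)Q\|=O(n^{-\zeta}\log n)$. Together with \eqref{eq:b}, this shows that on $G$, in operator norm,
\begin{equation}\label{eq:split}
\bar H^\phi=Q'\bar HQ'+Q\bar H^\sharp Q+o(1),\qquad\|\bar H^\sharp\|\le M/\rho_1 .
\end{equation}

\medskip\noindent
\emph{Step 4: inversion.}
Let $\tilde H=H$ on $G$ and $\tilde H=-MI$ on $G^c$. Then $\tilde H\le H$, so $I-\B[\tilde H]\ge e^{-2K_0}I$ by Lemma~\ref{lem:gap}. Let $\mathcal R=(I-\B[\tilde H])^{-1}$, which is self-adjoint with norm at most $e^{2K_0}$.

By \eqref{eq:avg} and \eqref{eq:a}, replacing $1_GH^\phi$ by $1_G\bar H^\phi$, or $1_G\bar H$ by $1_GH$, changes $\B$ by $O(\sqrt\sigma\log n)=o(1)$. Hence \eqref{eq:split} gives
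\[
\B[\tilde H^\phi]=Q'\B[\tilde H]Q'+Q\,\B\big[1_G\bar H^\sharp-1_{G^c}MI\big]\,Q+o(1).
\]
For all $v\in\mathcal V$ and large $n$, it follows that
\[
\langle v,(I-\B[\tilde H^\phi])v\rangle\ge e^{-2K_0}\|Q'v\|^2+\Big(1-\frac{a_*M}{\rho_1}\Big)\|Qv\|^2-o(1)\|v\|^2\ge\frac{\|v\|^2}K .
\]
The inverse of $I-\B[\tilde H^\phi]$ is $e^{-\Phi}\mathcal Re^{\Phi}$, so this operator has norm at most $K$. By \eqref{eq:phi} and self-adjointness,
\begin{equation}\label{eq:R}
\|P_k\mathcal RP_j\|=\|P_j\mathcal RP_k\|\le Ke^{-\phi_*}\le K\psi_\rho(n).
\end{equation}

Finally, regard $v_0/a$ as a constant process, of norm $|v_0|/\sqrt a$, and let $v=v_0/a+\I^*(HJv_0)$. By \eqref{eq:J}, $\I v=Jv_0$. Thus $(I-\B[\tilde H])v=v_0/a+\I^*((H-\tilde H)Jv_0)$, and
\[
Jv_0=\I\mathcal R(v_0/a)+\I\mathcal R\I^*\big((H-\tilde H)Jv_0\big).
\]
The second term has $L^2$ norm at most $2Me^{3K_0}\PP(G^c)^{1/2}|v_0|\le Ke^{-n}|v_0|$. Take $v_0$ in block $k$ and apply $P_j$, or the reverse. By \eqref{eq:R}, the first term then has norm at most $K\psi_\rho(n)|v_0|$.
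\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:lip} and~\ref{thm:mod}}\label{app:reg}

\paragraph{Upper bounds in Theorem~\ref{thm:lip}}
Part (i) is \eqref{eq:neumann}. For (iii), let $a=a_*=1-e^{-t}$ and $\rho>\rho_t$. Only the blocks $0\le l\le n:=\frac12\log\kappa$ can be nonempty, and $\ell$ is increasing. By \eqref{eq:J} and Proposition~\ref{prop:key}, for a unit vector $v_0$,
\[
|\Gamma_av_0|\le M\|DJD^{-1}v_0\|_{L^2}\le K\sum_{0\le j,k\le n}e^{k-j}\psi_\rho(j-k)\le K(n+1)^2\rho^{2\ell(n)} .
\]
The right side is $\rho^{(1+o(1))\log\kappa/\log\log\kappa}$. Let $\rho\downarrow\rho_t$.\qed

\medskip
For finite increments we interpolate between potentials. All sums over blocks run over nonnegative integers.

\begin{lemma}\label{lem:inc}
In the setting of Proposition~\ref{prop:key}, for all $w\in\R^d$,
\[
|P_j(\nabla u_a(y+w)-\nabla u_a(y))|\le K\sum_k\psi_\rho(j-k)\min\Big\{1,\ e^k|Dw|,\ \sum_le^{-|k-l|}|P_lw|\Big\}.
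\]
\end{lemma}

\begin{proof}
Let $f=g(\cdot+w)-g$. The potentials $g+\lambda f$, $0\le\lambda\le1$, satisfy \eqref{eq:g}. Let $\nu^\lambda$, $Z^\lambda$ and $J^\lambda$ be the corresponding objects at $(a,y)$. For a unit vector $v_0$ in block $j$, \eqref{eq:cov} gives
\[
v_0\cdot(\nabla u_a(y+w)-\nabla u_a(y))=\frac1a\int_0^1\Cov_{\nu^\lambda}(v_0\cdot z,f)\,d\lambda=\int_0^1\E\big[\nabla f(Z_a^\lambda)\cdot J^\lambda v_0\big]d\lambda .
\]
The second equality holds because $a^{-1}\Cov_{\nu^\lambda}(v_0\cdot z,f)$ is the derivative of $\E_{\nu^\lambda}f=\E f(Z^\lambda_a)$ with respect to $y$ in the direction $v_0$. By Proposition~\ref{prop:key}, the integral is at most $K\sum_k\psi_\rho(j-k)|P_k\nabla f|_\infty$. Now $|\nabla f|\le2L$ and $\nabla f=\int_0^1\nabla^2g(\cdot+\lambda w)w\,d\lambda$. The latter gives $|P_k\nabla f|\le e^{k+1}M|Dw|$ by \eqref{eq:g}, and $|P_k\nabla f|\le M\sum_le^{1-|k-l|}|P_lw|$ by \eqref{eq:local}.
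\end{proof}

\begin{lemma}\label{lem:sum}
Let $1<\rho'<\rho$. For all $\varepsilon>0$,
\[
\Sigma(\varepsilon):=\sum_{i,j,k\ge0}e^{-i}\,\psi_{\rho'}(i-j)\,\psi_{\rho'}(j-k)\min\{1,e^k\varepsilon\}\le K\omega_\rho(\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $E=\log(1/\varepsilon)$ be large. Put $n_0=E/\log^2E$, $\delta=2\log\rho'/\log n_0$ and $\mu=1-\delta-1/E\in(0,1)$. Since $\ell(n)\le n_0+n/\log n_0$ for all $n\ge0$, we have $\psi_{\rho'}(n)\le(\rho')^{2n_0}e^{-(1-\delta)|n|}$. Hence
\[
\sum_k\psi_{\rho'}(j-k)e^{\mu k}\le3E(\rho')^{2n_0}e^{\mu j}.
\]
Bound $\min\{1,e^k\varepsilon\}$ by $e^{\mu k}\varepsilon^\mu$, apply the last inequality twice, and use $\sum_ie^{-(1-\mu)i}\le2E$. This gives
\[
\Sigma(\varepsilon)\le18E^3(\rho')^{4n_0}\varepsilon^\mu=\varepsilon\,(\rho')^{(2+o(1))E/\log E},
\]
which is at most $\omega_\rho(\varepsilon)$ for all $\varepsilon\le\varepsilon_1$, with some $\varepsilon_1>0$. For $\varepsilon>\varepsilon_1$, use $\Sigma(\varepsilon)\le(\varepsilon/\varepsilon_1)\Sigma(\varepsilon_1)$ and $\varepsilon\le\omega_\rho(\varepsilon)$.
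\end{proof}

\paragraph{Upper bounds in Theorem~\ref{thm:mod}}
Let $a=1-e^{-t}$, $y=e^{-t/2}D^{-1}x$, $w=e^{-t/2}D^{-1}(x'-x)$ and $v=\nabla u_a(y+w)-\nabla u_a(y)$. For (i), apply Lemma~\ref{lem:inc} with $a_*=a$ and with some $\rho'\in(\max\{1,\rho_t\},\rho)$. Since $\psi_{\rho'}(0)=1$ and $|Dw|\le|x-x'|$,
\[
|Dv|\le\sum_je^{-j}|P_jv|\le K\Sigma(|x-x'|)\le K\omega_\rho(|x-x'|).
\]
For (ii), apply Lemma~\ref{lem:inc} with $a_*=1$ and $\rho=M+2$. The sequences $e^{\mu|n|}\psi_\rho(n)$ and $e^{\mu|n|}e^{-|n|}$ are summable. The third term of the minimum and Young's inequality on $\ell^2$ give $|D^\mu v|\le K|D^\mu w|$. The first two terms give
\[
|D^\mu v|\le K\sum_ke^{-\mu k}\min\{1,e^k|Dw|\}\le K|Dw|^\mu .
\]
By \eqref{eq:score}, these two bounds are \eqref{eq:holder}. The case $t=0$ follows by continuity.\qed

\subsection{Proofs of Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:train}}\label{app:w2}

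Put $r_k=e^{t_k-T}$ and $\Delta_k=r_{k+1}-r_k$. Then $\Delta_k\le\tau$ and $r_k\tau_k\le\Delta_k\le2r_k\tau_k$. Let $U_k=\sqrt{r_k}\,D^{-1}Y_k$. By \eqref{eq:score}, we can realize \eqref{eq:scheme} as
\begin{equation}\label{eq:euler}
U_k=W_{r_k}+\sum_{l<k}\Delta_l\Big(\nabla u_{1-r_l}(U_l)+r_l^{-1/2}D^{-1}\mathcal E_l(Y_l)\Big),\qquad Y_N=DU_N .
\end{equation}
Let $Z$ solve \eqref{eq:follmer} with $a=1$ and $y=0$. The law of $Z_r$ is proportional to $e^{u_{1-r}}\N(0,rI)$. So $r_k^{-1/2}DZ_{r_k}\sim p_{T-t_k}$, and in particular $DZ_1\sim p_0$.

\begin{lemma}\label{lem:euler}
Let $f_k$ be $\mathcal F_{r_k}$-measurable with $|f_k|\le F$. Set $f(r)=f_k$ on $[r_k,r_{k+1})$ and $f(r)=0$ on $[0,r_0)$. Define
\[
\hat Z_r=W_r+\int_0^r\big(\nabla u_{1-r'}(\hat Z_{r'})+f(r')\big)dr',\qquad\bar U_k=W_{r_k}+\sum_{l<k}\Delta_l\big(\nabla u_{1-r_l}(\bar U_l)+f_l\big),
\]
and $\mathrm{res}_k=\hat Z_{r_k}-W_{r_k}-\sum_{l<k}\Delta_l(\nabla u_{1-r_l}(\hat Z_{r_l})+f_l)$. Then $\|\mathrm{res}_k\|_{L^2}$ and $\|\bar U_k-\hat Z_{r_k}\|_{L^2}$ are at most $K(\tau+e^{-T})$, where $K=K(L,M,F)$.
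\end{lemma}

\begin{proof}
Let $b_r=\nabla u_{1-r}(\hat Z_r)$. It\^o's formula gives
\begin{equation}\label{eq:db}
db_r=\nabla^2u_{1-r}(\hat Z_r)f(r)\,dr+d\mathcal M_r ,
\end{equation}
where $\mathcal M$ is a local martingale with $\mathcal M_0=0$. By \eqref{eq:iso}, $|\mathcal M|\le2L+K_0F$, so it is a martingale. We have
\[
\mathrm{res}_k=\int_0^{r_0}b_r\,dr+\sum_{l<k}\int_{r_l}^{r_{l+1}}(b_r-b_{r_l})\,dr .
\]
The first term is at most $Le^{-T}$ in norm. The drift in \eqref{eq:db} contributes at most $K_0F\tau$ to the sum. The terms $\int_{r_l}^{r_{l+1}}(\mathcal M_r-\mathcal M_{r_l})dr$ are orthogonal in $L^2$, with second moments at most $\tau^2\E|\mathcal M_{r_{l+1}}-\mathcal M_{r_l}|^2$. So their sum has $L^2$ norm at most $\tau(2L+K_0F)$. The second bound follows from \eqref{eq:iso} and the discrete Gr\"onwall inequality.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
Let $w_k=\sum_{l<k}\Delta_lr_l^{-1/2}D^{-1}\mathcal E_l(Y_l)$. By the Cauchy--Schwarz inequality,
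\begin{equation}\label{eq:w}
\E|Dw_k|^2\le\Big(\sum_l\Delta_l\Big)\sum_l\frac{\Delta_l}{r_l}\E|\mathcal E_l(Y_l)|^2\le2\varepsilon^2 .
\end{equation}
By \eqref{eq:euler}, $U_k-w_k$ is the sequence $\bar U_k$ of Lemma~\ref{lem:euler} with
\[
f_k=\nabla u_{1-r_k}(U_k)-\nabla u_{1-r_k}(U_k-w_k),\qquad F=2L .
\]
Since $\|D\|\le1$, we obtain
\[
\W_2(p_0,\hat p)\le\sqrt2\,\varepsilon+K(\tau+e^{-T})+\|D(\hat Z_1-Z_1)\|_{L^2}.
\]
Fix $\rho'\in(\max\{1,M\},\rho)$. Lemma~\ref{lem:inc} with $a_*=1$, together with \eqref{eq:w}, gives
\[
\|P_jf(r)\|_{L^2}\le K\sum_k\psi_{\rho'}(j-k)\min\{1,e^k\varepsilon\}.
\]
Let $J_r(y)$ be the Jacobian at $y$ of the flow of $Z$ from time $r$ to time $1$. After subtracting $W$, both $Z$ and $\hat Z$ solve ordinary differential equations. The nonlinear variation of constants formula \cite{Al} gives, pathwise,
\[
\hat Z_1-Z_1=\int_0^1J_r(\hat Z_r)f(r)\,dr .
\]
The field $J_r(\cdot)$ is independent of $\mathcal F_r$, and $J_r(y)$ has the law of $J$ with $a=1-r$. Condition on $\mathcal F_r$ and apply Proposition~\ref{prop:key}. This gives
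\[
\|D(\hat Z_1-Z_1)\|_{L^2}\le K\int_0^1\sum_{i,j}e^{-i}\psi_{\rho'}(i-j)\|P_jf(r)\|_{L^2}\,dr\le K\Sigma(\varepsilon)\le K\omega_\rho(\varepsilon).
\]
If $M<1$, use \eqref{eq:neumann} instead. It gives $\|Df(r)\|_{L^2}\le\sqrt2M\varepsilon/(1-M)$, and then $\|D(\hat Z_1-Z_1)\|_{L^2}\le\sqrt2M\varepsilon/(1-M)^2$.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}}
Choose $\zeta<1$ with $M^\zeta>\rho$. Take the cascade given by \eqref{eq:fit} with $x=\varepsilon^{-2}$, any $d\ge i_m$, and $v=\mathbf e_{i_m}$. Then $\sum_k\tau_k|\mathcal E_k|_\infty^2=\varepsilon^2\sum_k\tau_kr_k\le\varepsilon^2$. By \eqref{eq:euler}, $U_k$ is the sequence $\bar U_k$ of Lemma~\ref{lem:euler} with $f_k=\varepsilon D^{-1}v$ and $F=1$.

The process $\hat Z_r+(1-r)b_r$ starts at $\nabla u_1(0)=\E Z_1$ and ends at $\hat Z_1$. By \eqref{eq:db}, its drift is $(I+(1-r)\nabla^2u_{1-r}(\hat Z_r))f(r)$. Since $i_1=1$ and $c_1=1$, the first coordinate satisfies
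\[
\mathbf e_1\cdot\E(\hat Z_1-Z_1)=\varepsilon\int_{r_0}^1(1-r)\,\E\,\Gamma_{1-r}(\hat Z_r)_{i_1i_m}\,dr .
\]
We have $|\hat Z_r-W_r|\le L+1$. For large $m$, a union bound shows that $\max_k|(\hat Z_r)_{i_k}|\le\log m$ with probability at least $\frac12$, for each $r$. By Lemma~\ref{lem:cascade}(b) and (c), the right side is at least
\[
\frac\varepsilon2\big((1-\delta_m)M\big)^{m-1}\frac{(1-r_0)^m}m\ \ge\ \frac{\varepsilon}{2m}\big((1-\delta_m)M\big)^{m-1}-\varepsilon M^{m}e^{-T}.
\]
Since $m=(2\zeta+o(1))\ell(\log\frac1\varepsilon)$, this is at least $\omega_\rho(\varepsilon)-e^{-T}$ for small $\varepsilon$. By Lemma~\ref{lem:euler}, the means of the first coordinate under $\hat p$ and $p_0$ differ by at least $\omega_\rho(\varepsilon)-K(\tau+e^{-T})$. This difference is a lower bound for $\W_2$.\qed

\paragraph{Proof of Theorem~\ref{thm:train}}
Let $b^\theta_l(y)=r_l^{-1/2}D^{-1}\tilde s_\theta(T-t_l,r_l^{-1/2}Dy)$. Then $U_k=W_{r_k}+\sum_{l<k}\Delta_lb_l^\theta(U_l)$, and \eqref{eq:holder} becomes
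\[
|D^\mu(b_l^\theta(y+w)-b_l^\theta(y))|\le B\min\{|D^\mu w|,|Dw|^\mu\}.
\]
Let $w_k=\sum_{l<k}\Delta_l(b_l^\theta-\nabla u_{1-r_l})(Z_{r_l})$. As in \eqref{eq:w}, the hypothesis on the error gives $\|Dw_k\|_{L^2}\le\sqrt2\,\varepsilon$. Put $v_k=U_k-Z_{r_k}-w_k$. With $\mathrm{res}_k$ from Lemma~\ref{lem:euler} for $f=0$,
\[
v_k=\sum_{l<k}\Delta_l\big(b_l^\theta(Z_{r_l}+w_l+v_l)-b_l^\theta(Z_{r_l})\big)-\mathrm{res}_k .
\]
Use the Lipschitz bound for the increment $v_l$ and the H\"older bound for the increment $w_l$:
\[
\|D^\mu v_k\|_{L^2}\le B\sum_{l<k}\Delta_l\|D^\mu v_l\|_{L^2}+B(\sqrt2\,\varepsilon)^\mu+K(\tau+e^{-T}).
\]
Conclude by Gr\"onwall's inequality and $|Y_N-DZ_1|\le|D^\mu v_N|+|Dw_N|$.\qed

\subsection{Proof of Proposition~\ref{prop:A}}\label{app:A}

Fix $m$ and choose indices $i_1<\dots<i_m=d$ with all $q_k=(c_{i_{k+1}}/c_{i_k})^{1/2}\le\frac12$. Let $X$ be symmetric, with entries $4q_k$ at $(i_k,i_{k+1})$ and $(i_{k+1},i_k)$ and zeros elsewhere. Put $A=De^XD$ and $X^D=DXD^{-1}$. Then $\|X^D\|\le5$, $AC^{-1}=e^{X^D}$ and $CA^{-1}=e^{-X^D}$. At $t=\log2$ the forward law is $\N(0,(A+C)/2)$, so
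\[
s(\log2,x)=-2C(A+C)^{-1}x=-2\big(I+e^{X^D}\big)^{-1}x .
\]
We can choose the indices so that $\max_kq_k\to0$. On the chosen coordinates, $X^D$ then tends to $4$ times the nilpotent shift of size $m$. So the $(i_1,i_m)$ entry of $2(I+e^{X^D})^{-1}$ tends to $4^{m-1}$ times the coefficient of $z^{m-1}$ in $2/(1+e^z)$. This series has radius of convergence $\pi<4$, so these numbers are unbounded in $m$.\qed

\section{A counterexample in infinite dimension}\label{app:hilbert}

On $\ell^2$, with $C=\diag(c_i)$ trace class, the score is defined as in \cite{PMRW,WW} by
\[
s(t,x)=-\frac{x-e^{-t/2}\,\E[X_0\mid X_t=x]}{1-e^{-t}} .
\]
The next result is a counterexample to \cite[Theorem~B.2]{WW}.

\begin{theorem}\label{thm:hilbert}
Let $L>0$ and $M>1$, and let $(c_i)$ be a summable spectrum. There is a bounded, infinitely Fr\'echet differentiable function $h$ on $\ell^2$ with $|\sqrt C\nabla h|_\infty\le L$ and $\|C\nabla^2h\|_\infty\le M$, such that the score of the target proportional to $e^h\N(0,C)$ is not Lipschitz at any time $t$ with $\rho_t>1$.
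\end{theorem}

\begin{proof}
For each $m\ge m_0$, take a cascade $g_m$ of length $m$ on indices larger than $1$, with ratios $q_k$ so small that $|g_m|\le1$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
g(z)=\sum_{m\ge m_0}\chi\Big(\frac{z_1-b_m}{w_m}\Big)g_m(z),\qquad h(x)=g\big((x_i/\sqrt{c_i})_{i\ge1}\big).
\]
The widths $w_m\ge1$ are chosen below. The centres $b_m\to\infty$ are then chosen so that the cutoffs have disjoint supports. Locally $h$ is a smooth function of finitely many coordinates, and $|h|\le1$. The derivatives of the $m$th cutoff are $O(1/w_m)$, and the inequalities in Lemma~\ref{lem:cascade}(a) are strict. So both bounds on $h$ hold if each $w_m$ is large enough.

Let $a=1-e^{-t}$. Given $X_t=x$, the law of $X_0$ is proportional to $e^h\N(e^{-t/2}x,aC)$. This gives a continuous version of the score. For $i\ne j$ it satisfies
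\[
\partial_js_i(t,x)=e^{-t}a^{-2}\sqrt{c_i/c_j}\,\Cov(z_i,z_j\mid X_t=x),\qquad z_i=(X_0)_i/\sqrt{c_i}.
\]
At $x=e^{t/2}b_m\mathbf e_1$, we have $g=g_m$ outside a set of Gaussian measure at most $2e^{-w_m^2/2}$, and both functions are bounded by $1$. So as $w_m\to\infty$, the covariance of the two end coordinates of $g_m$ tends to its value for $g_m$ alone at $y=0$. The convergence is uniform in $a\in[1/M,1]$ and in the other terms of $g$. By Lemma~\ref{lem:cascade}(c), for large enough $w_m$ the corresponding partial derivative is at least $\frac12e^{-t}((1-\delta_m)\rho_t)^{m-1}$ whenever $\rho_t\ge1$. This is unbounded in $m$ if $\rho_t>1$. The law of $X_t$ has full support, so no other version of the score is Lipschitz either.
\end{proof}

\end{document}
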